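# Prior Image-Constrained Reconstruction Below the Latent Dimension, Without Local Linearity

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior image and a style-based generator can together reduce the data needed to image an object. The existing guarantee for this approach requires more measurements than there are free latent coordinates. It also assumes that the generator is locally almost linear, and its error bound contains a nonlinearity term. Here, both the assumption and the term are removed, and the number of measurements is reduced to order $P\log(1+d/P)$. In this expression, $P$ is the number of free coordinates, and $d$ depends only on the accuracy, the confidence, and Schatten moments of the generator's Jacobian. The count is never of larger order than before, and it is $O(d)$ however large $P$ is. Lower bounds show that it is optimal for every Schatten exponent $1<q<2$, and optimal up to a squared logarithm for $q=1$.

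## 1. Introduction

Generative models are widely used to regularize imaging problems with incomplete data. Their recovery guarantees usually charge at least one measurement for each latent coordinate. For style-based generators (Karras et al., 2020), whose extended latent spaces have thousands of coordinates, this is a substantial cost.

A previous image of the same object can lower the cost. Kelkar and Anastasio (2021) freeze some styles at the values they take in the prior image and estimate the remaining $P$ coordinates. They prove stable recovery from order $P\log(1/\delta)$ Gaussian measurements at accuracy $\delta$. Their analysis replaces the Lipschitz constant by an average Jacobian norm, but it needs a local linearity assumption and incurs an additional error.

This study shows that local linearity is unnecessary, and that $P$ is not a barrier. Fewer than $P$ measurements suffice when, at a typical latent vector, few directions change the image appreciably. These directions may be entirely different at different latent vectors. The generator need not be invertible or globally Lipschitz, and the noise is arbitrary.

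**Related work.** Bora et al. (2017) introduced the set-restricted eigenvalue condition and proved guarantees for Lipschitz generators. Their count is optimal over that class (Liu & Scarlett, 2019; Kamath et al., 2019). Recent extensions treat conditional generators (DeLise & Dexter, 2026) and sigmoid output layers (Scott et al., 2026).

For a general prior, Jalal et al. (2021) and Adcock and Huang (2025) bound the number of measurements by the logarithm of an approximate covering number. That number must still be estimated. For generative priors, the estimate of Adcock and Huang uses a Lipschitz constant and grows at least linearly with the latent dimension. Lemma 4.2 below has neither feature.

Decaying singular values were exploited for linear generators by Asim et al. (2020). For nonlinear maps, Zahm et al. (2018) reduce the input dimension using the averaged Gram matrix of the Jacobian. This requires one subspace that serves most latent vectors, which is not assumed here. Least squares over a codebook appears in Jalali and Maleki (2016), and the link between ball masses and random codebooks is classical (Kontoyiannis & Zhang, 2002).

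Section 2 reviews the model and the earlier guarantee, and Section 3 gives the estimators. Section 4 states the new guarantee, Section 5 examines its optimality, and Section 6 concludes. Proofs are in Appendix A.

## 2. Background

An object $\tilde{\mathbf f}\in\mathbb R^n$ is observed through
$$\mathbf g=H\tilde{\mathbf f}+\mathbf n,\qquad H\in\mathbb R^{m\times n},$$
where $\mathbf n$ is noise. The matrix $H$ is called *Gaussian* if its entries are iid $\mathcal N(0,1/m)$, independent of all latent vectors. Unmarked vector norms are Euclidean, and $C$ denotes an absolute constant.

### 2.1. Generative model-constrained reconstruction

**Definition 2.1** (Bora et al., 2017). $H$ satisfies S-REC$(S,\gamma,\delta)$ if $\|H(\mathbf f_1-\mathbf f_2)\|\ge\gamma\|\mathbf f_1-\mathbf f_2\|-\delta$ for all $\mathbf f_1,\mathbf f_2\in S$.

### 2.2. Style-based generators and prior images

The model is that of Kelkar and Anastasio (2021). A synthesis network $G:\mathbb R^K\to\mathbb R^n$ acts on a vector $\mathbf w\sim p_{\mathbf w}$ made of $L$ independent styles. The vector $\mathrm{LReL}_\alpha(\mathbf w)$ is modeled as $\mathcal N(\bar{\mathbf v},\Sigma)$ with $\Sigma$ invertible. Here $\mathrm{LReL}_\alpha$ multiplies negative coordinates by $\alpha>1$.

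The prior image has a known latent vector $\mathbf w^{\rm(PI)}\sim p_{\mathbf w}$. The object is obtained by resampling the $P=p_2-p_1$ coordinates between indices $p_1$ and $p_2$. The remaining styles, denoted by $\mathbf s$, are kept. Thus $\tilde{\mathbf f}=F_{\mathbf s}(\mathbf z)$, where $\mathbf z\sim\mathcal N(0,I_P)$ is independent of $\mathbf w^{\rm(PI)}$ and
$$F_{\mathbf s}(\mathbf z)=G\Big(\mathbf s,\ \mathrm{LReL}_{1/\alpha}\big(\bar{\mathbf v}_{\rm free}+\Sigma_{\rm free}^{1/2}\mathbf z\big)\Big).\tag{1}$$

### 2.3. The earlier guarantee

Let $J$ be the Jacobian of $G$. Kelkar and Anastasio make two assumptions:

- **(AS1)** $\mathbb E\|J\|_F=a$ and $\mathrm{Var}\|J\|_F<b$.
- **(AS2)** The largest error in linearizing $G$ on an $\epsilon$-ball around $\mathbf w$ has mean square at most $\beta^2(\epsilon)$, where $\beta$ vanishes polynomially at zero.

Their estimator is least squares over the images of well-behaved latent vectors in an ellipsoid of radius $r_0>1$. Their Lemma 4.2 and Theorem 4.1, in the form derived in their appendix, take $\delta\le a\sqrt{\operatorname{tr}\Sigma}/(72\sqrt K)$ and
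$$m=\Omega\big(\tau^{-2}P\log Y\big),\qquad Y=ar_0\sqrt{\operatorname{tr}\Sigma}/\delta.\tag{2}$$
An S-REC then holds with high probability. Given the S-REC, with probability $1-O(1/K)$,
$$\|\hat{\mathbf f}-\tilde{\mathbf f}\|\le\frac{2\|\mathbf n\|+\delta+\sqrt K\beta(\delta/a)}{1-\tau}.\tag{3}$$

## 3. Approach

The estimator remains least squares over a set of images compatible with the prior image:
$$\hat{\mathbf f}\in\operatorname*{arg\,min}_{\mathbf f\in S}\|\mathbf g-H\mathbf f\|.\tag{4}$$
Two choices of $S$ are considered. The first is a random set of style mixtures.

**Algorithm 1.** *Input:* $\mathbf g$, $H$, the fixed styles $\mathbf s$, and an integer $M$.

1. Draw $\mathbf z_1,\dots,\mathbf z_M$ independently from $\mathcal N(0,I_P)$.
2. Return the solution of (4) with $S=\{F_{\mathbf s}(\mathbf z_1),\dots,F_{\mathbf s}(\mathbf z_M)\}$.

The second choice consists of all images whose neighborhoods have sufficient probability at every scale. It satisfies an S-REC, so one matrix serves all its members at once. Neither choice requires knowledge of the noise level.

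## 4. Theoretical Analysis

Within the model of Section 2.2, only the following is assumed.

*Finite path length:* $G$ is locally Lipschitz, and $\mathbb E\|DF_{\mathbf s}(\mathbf z)\|_F^2<\infty$, where $D$ differentiates in $\mathbf z$.

The first condition holds for every $C^1$ map and for StyleGAN2, and no Lipschitz constant enters the results. The second follows from (AS1).

**Notation 4.1.** Let $\mu_{\mathbf s}$ be the law of $\tilde{\mathbf f}$ given $\mathbf s$, and let $\mathcal B(\mathbf f,\delta)$ be a closed ball. Let $\sigma_i$ be the singular values of $DF_{\mathbf s}(\mathbf z)$. The Schatten moments, averaged over both $\mathbf s$ and $\mathbf z$, are
$$a_q=\Big(\mathbb E\sum_i\sigma_i^q\Big)^{1/q},\qquad1\le q\le2.$$
For $\delta>0$ and $0<\eta\le1/2$, put $\ell=\log(1/\eta)$ and
$$d_q=\max\Big\{1,\Big(\frac{24a_q}{((q-1)\eta)^{1/q}\,\delta}\Big)^{\frac{2q}{2-q}}\Big\}\quad(1<q<2),$$
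$$d_1=\max\Big\{1,\Big(\frac{48a_1}{\eta\delta}\log\Big(e+\frac{576a_2^2}{\eta\delta^2}\Big)\Big)^2\Big\},$$
$$h_q=h_q(\delta,\eta)=5P\log(1+d_q/P).$$

The analysis begins with an information inequality.

**Lemma 4.1.** *Let $F:\mathbb R^P\to\mathbb R^n$ be locally Lipschitz, and let $\mathbf z,\boldsymbol\xi$ be independent standard Gaussian vectors. If $\mathbb E\|DF(\mathbf z)\|_F^2<\infty$, then the mutual information satisfies*
$$I\big(\mathbf z;F(\mathbf z)+\boldsymbol\xi\big)\le4\,\mathbb E\sum_i\sigma_i\log(1+8\sigma_i),$$
*where $\sigma_i$ are the singular values of $DF(\mathbf z)$.*

The logarithmic Sobolev inequality gives the bound $\frac12\mathbb E\sum_i\sigma_i^2$ (Aras et al., 2019). Lemma 4.1 charges a large singular value almost linearly instead. It implies that a typical object has a neighborhood of substantial mass.

**Lemma 4.2.** *Let $1\le q<2$. With probability at least $1-2\eta$,*
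$$\mu_{\mathbf s}\big(\mathcal B(\tilde{\mathbf f},\delta)\big)\ge\eta^{3/2}e^{-h_q}.$$

Applying this at every scale yields an S-REC.

**Lemma 4.3** (Set-restricted eigenvalue condition). *There are compact sets $S_{\mathbf s}$, contained in the closure of the range of $F_{\mathbf s}$, such that $\Pr(\tilde{\mathbf f}\in S_{\mathbf s})\ge1-4\eta$ and the following holds. If $0<\tau<1$, $H$ is Gaussian, and*
$$m\ge C\tau^{-2}\big(h_1\log^8(2+P/d_1)+\ell\big),\tag{5}$$
*then for each $\mathbf s$, $H$ satisfies S-REC$(S_{\mathbf s},1-\tau,48\delta)$ with probability at least $1-3e^{-\tau^2m/8}$.*

The main result follows from these lemmas.

**Theorem 4.1.** *Let $H$ be Gaussian, $1\le q<2$, and $0<\tau<1$.*

*(i) Suppose that*
$$m\ge4\tau^{-2}\big(5P\log(1+d_q/P)+4\ell\big).$$
*With probability at least $1-5\eta$, Algorithm 1 with $M=\lceil e^{h_q}\eta^{-2}\rceil$ satisfies, for every noise vector,*
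$$\|\hat{\mathbf f}-\tilde{\mathbf f}\|\le\frac{2\|\mathbf n\|+2\delta}{1-\tau}.$$

*(ii) Suppose that (5) holds. For each $\mathbf s$, with probability at least $1-3e^{-\tau^2m/8}$, the estimator (4) with $S=S_{\mathbf s}$ satisfies*
$$\|\hat{\mathbf f}-\tilde{\mathbf f}\|\le\frac{2\|\mathbf n\|+48\delta}{1-\tau}$$
*for all $\tilde{\mathbf f}\in S_{\mathbf s}$ and all noise vectors simultaneously.*

**Comparison with (2) and (3).** Since $a_1\le\sqrt P\,a_2$, both parts of the theorem, with $q=1$, require at most
$$C\tau^{-2}\Big(P\log\Big(2+\frac{a_2}{\eta\delta}\Big)+\ell\Big)\tag{6}$$
measurements. The chain rule in (1) gives $a_2^2\le\|\Sigma\|_{\rm op}(a^2+b)$. Take $\eta=(a^2+b)/(Ka^2)$, a failure probability already allowed in the earlier proof. In the range of Section 2.3, one has $1/\eta\le K\le Y^2$ and $a_2/(\eta\delta)\le KY\le Y^3$. Hence (6) is $O(\tau^{-2}P\log Y)$. After rescaling $\delta$, the guarantee (3) is obtained without (AS2) and without the term $\sqrt K\beta(\delta/a)$.

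The larger gain comes from $h_q\le5d_q$. For fixed $\eta,\tau,q$ and $\delta\le a_2/2$, part (i) gives the following counts. Only the first depends on $P$.

| Information used | Sufficient order of $m$ |
|---|---|
| $a_2$ only | $P\log(a_2/\delta)$ |
| $a_q$, $1<q<2$ | $(a_q/\delta)^{2q/(2-q)}$ |
| $a_1$ and $a_2$ | $(a_1/\delta)^2\log^2(a_2/\delta)$ |
| $a_2$, and $\operatorname{rank}DF_{\mathbf s}\le r$ a.e. | $r(a_2/\delta)^2\log^2(a_2/\delta)$ |

The averaged Gram matrix cannot detect this gain. For example, let $F(\mathbf z)=(z_{(1)}-z_{(2)})\mathbf e_{i(\mathbf z)}$, where $z_{(1)}\ge z_{(2)}$ are the two largest coordinates and $i(\mathbf z)$ indexes the largest. The Jacobian has rank one, and $a_1=a_2=\sqrt2$. Yet $\mathbb E[DF^\top DF]$ has $P-1$ equal nonzero eigenvalues. At $\delta=1/\log P$, bounds obtained by truncating this matrix or from the Lipschitz constant require $\Omega(P)$ measurements. Theorem 4.1 requires $O((\log P\,\log\log P)^2)$.

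## 5. Lower Bounds

A *scheme* consists of a random matrix $H$ and a decoder. The matrix is independent of the latent vectors and satisfies $\mathbb E\|H\mathbf x\|^2\le\|\mathbf x\|^2$ for all $\mathbf x$. The decoder knows $G$, $H$ and $\mathbf w^{\rm(PI)}$, and may be randomized.

A scheme is *$(\Gamma,\delta,\eta)$-stable* if, with probability at least $1-\eta$, its error is at most $\Gamma(\|\mathbf n\|+\delta)$ for every $\mathbf n$.

**Theorem 5.1.** *Fix $\Gamma\ge1$ and $1\le q<2$. There are $c_0,C_0>0$, depending only on $\Gamma$ and $q$, such that the following holds whenever $\bar a\ge C_0\delta$ and $0<\eta\le1/5$. In each case, there is a Lipschitz generator with the stated properties for which every $(\Gamma,\delta,\eta)$-stable scheme obeys the stated bound.*

*(a) For any $P$, with $a_q\le\bar a$:*
$$m\ge c_0P\log\Big(1+\frac1P\Big(\frac{\bar a}{\eta^{1/q}\delta}\Big)^{\frac{2q}{2-q}}\Big).$$

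*(b) For any $P$, with $a_2\le\bar a$:* $\ m\ge c_0P\log\big(\bar a/(\sqrt\eta\,\delta)\big)$.

*(c) For any $r\ge1$ and some $P$, with $a_2\le\bar a$ and Jacobian rank at most $r$:* $\ m\ge c_0\,r(\bar a/\delta)^2$.

If $a_q\ge\delta$, then $h_q\ge\log(1+d_q)\ge\ell$. Thus, for $1<q<2$, part (a) matches Theorem 4.1(i) simultaneously in $P$, $a_q$, $\delta$ and $\eta$, up to a factor depending on $q$. Part (b) matches (6), so path length alone cannot yield fewer than $P$ measurements. At fixed confidence, part (c) matches the last row of the table up to its squared logarithm.

## 6. Discussion and Conclusion

The number of free latent coordinates governs recovery only at fine accuracy, where $d_q>P$. At coarser accuracy, the local singular values of the generator bound the number of measurements, regardless of how the singular vectors rotate.

The indices $p_1,p_2$ need not be known. Pooling $M$ candidates from each of the at most $L^2$ choices adds only $8\tau^{-2}\log L$ measurements in part (i). The Gaussian approximation of the styles can also be avoided. One takes $\mathbf z$ to be the Gaussian input of the mapping network, and includes that network in $F_{\mathbf s}$.

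Several limitations remain. As in the earlier theorem, the estimators are global minimizers, and no efficient algorithm is claimed. The upper bounds are proved for Gaussian matrices, and the argument leaves a squared logarithm at $q=1$. The polynomial dependence of $d_q$ on $1/\eta$ narrows the regime $m<P$ at high confidence, although Theorem 5.1(a) shows that this is unavoidable under a moment assumption. Finally, the moments $a_q$ of trained generators have not been measured here.

## Appendix A. Theoretical Analysis

The following standard facts are used.

- **(F1)** For symmetric $Z$, the map $X\mapsto\operatorname{tr}\exp(Z+\log X)$ is concave (Lieb, 1973) and nondecreasing on positive definite matrices. It is at most $\operatorname{tr}(e^ZX)$, by the Golden–Thompson inequality.
- **(F2)** If $\mathbb E\|X\|^2<\infty$ and $\boldsymbol\xi$ is an independent standard Gaussian, then $I(X;X+\boldsymbol\xi)=\frac12\int_0^1\mathrm{mmse}(t)\,dt$ (Guo et al., 2005). Here $\mathrm{mmse}(t)=\mathbb E\operatorname{tr}\mathrm{Cov}(X\mid\sqrt tX+\boldsymbol\xi)$ is nonincreasing. Consequently, $\mathrm{mmse}(1)\le2I(X;X+\boldsymbol\xi)\le\operatorname{tr}\mathrm{Cov}(X)$.
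- **(F3)** Let $\mathbf z\sim\mathcal N(\bar{\mathbf z},vI)$, and let $u$ be a locally Lipschitz, square-integrable vector field with $\mathbb E\|Du(\mathbf z)\|_F<\infty$. Then $\mathbb E\langle\mathbf z-\bar{\mathbf z},u(\mathbf z)\rangle=v\,\mathbb E\operatorname{tr}Du(\mathbf z)$ (Stein, 1981).
- **(F4)** For probability measures $\nu,\mu$ and a function $c\ge0$, Jensen's inequality gives $-\log\int e^{-c}d\mu\le\int c\,d\nu+\mathrm{KL}(\nu\|\mu)$.
- **(F5)** For Gaussian $H$ and a unit vector $\mathbf x$, the chi-square bounds of Laurent and Massart (2000) give
$$\Pr(\|H\mathbf x\|<1-\tau)\le e^{-m\tau^2/4},\qquad\Pr(\|H\mathbf x\|>1+t/\sqrt m)\le e^{-t^2/2}.$$
They also give $\Pr(\chi_P^2>2P+3\ell)\le e^{-\ell}$.

**Notation A.1.** For $F$ as in Lemma 4.1, let $\mathbf y=F(\mathbf z)+\boldsymbol\xi$ and
$$\mathcal I(F)=I(\mathbf z;\mathbf y),\qquad\Psi(F)=\mathbb E\sum_i\sigma_i\log(1+8\sigma_i),$$
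$$F^{\theta,\mathbf x}(\boldsymbol\zeta)=F\big(\sqrt{1-\theta^2}\,\mathbf x+\theta\boldsymbol\zeta\big),\qquad0<\theta\le1.$$

Let $W,W'$ be standard Brownian motions, independent of each other and of $(\mathbf z,\boldsymbol\xi)$. For $0\le t\le1$, set
$$X_t=t\mathbf z+W_t,\qquad Y_t=\mathbf y+tF(\mathbf z)+W'_t.$$
Let $\mathcal F_t$ be the filtration generated by $(X_t,Y_t)$. Put $V=(\mathbf z,F(\mathbf z))$ and
$$A_t=\mathrm{Cov}(V\mid\mathcal F_t),\qquad B=\int_0^1A_t\,dt.$$
Blocks of these matrices are marked by $zz$, $zf$ and $ff$.

This is stochastic localization (Eldan, 2013) applied to the graph of $F$, in the channel formulation of El Alaoui and Montanari (2022). By Bayes' rule, the density of $\mathbf z$ given $\mathcal F_t$ is proportional to
$$\exp\Big(\langle X_t,\mathbf z\rangle+\langle Y_t,F(\mathbf z)\rangle-\tfrac{1+t}2\big(\|\mathbf z\|^2+\|F(\mathbf z)\|^2\big)\Big).\tag{7}$$
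By dominated convergence, the conditional moments of $V$ are smooth functions of $(t,X_t,Y_t)$. In particular, $A_t$ has continuous paths. Also, $\operatorname{tr}A_t\le\mathbb E[\|\mathbf z\|^2+\|\boldsymbol\xi\|^2\mid\mathcal F_t]$, so $A_t$ is bounded in $L^2$ uniformly in $t$.

The next lemma builds a supermartingale from Lieb's theorem, a device due to Tropp (2011). The related product integral of $A_t$ is studied by Klartag and Lehec (2025).

**Lemma A.1.** *For every deterministic symmetric matrix $Z$,*
$$\mathbb E\operatorname{tr}e^{Z+B}\le\operatorname{tr}\big(e^Z(I+\mathbb EA_0)\big).$$

*Proof.* Take a grid of step $\epsilon$ in $[0,1]$, with $1/\epsilon$ an integer. Given $\mathcal F_t$, the next increment of $(X,Y)$ is $\epsilon V$ plus independent $\mathcal N(0,\epsilon I)$ noise. The error covariance of the conditional mean is at most that of the best affine estimator. Hence
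$$\mathbb E[A_{t+\epsilon}\mid\mathcal F_t]\preceq A_t(I+\epsilon A_t)^{-1},$$
and therefore
$$\mathbb E[I+(1-t-\epsilon)A_{t+\epsilon}\mid\mathcal F_t]\preceq\big(I+(1-t)A_t\big)(I+\epsilon A_t)^{-1}.\tag{8}$$

At grid points $t$, define
$$T_t=\operatorname{tr}\exp\Big(Z+\sum_{u<t}\log(I+\epsilon A_u)+\log\big(I+(1-t)A_t\big)\Big),$$
where $u$ runs over the grid. The sum appearing in $T_{t+\epsilon}$ is $\mathcal F_t$-measurable, and the two factors on the right of (8) commute. Thus (F1), Jensen's inequality and (8) give $\mathbb E[T_{t+\epsilon}\mid\mathcal F_t]\le T_t$. It follows that
$$\mathbb ET_1\le\mathbb ET_0\le\operatorname{tr}\big(e^Z(I+\mathbb EA_0)\big).$$
By path continuity, $T_1\to\operatorname{tr}e^{Z+B}$ as $\epsilon\to0$. Fatou's lemma completes the proof. ∎

**Lemma A.2.** *With $\mathbf x\sim\mathcal N(0,I_P)$,*
$$\mathcal I(F)\le\tfrac76\,\mathbb E_{\mathbf x}\,\mathcal I\big(F^{1/\sqrt2,\mathbf x}\big)+\tfrac23\Psi(F).$$

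*Proof.* The information lost by halving the latent variance is first bounded by a pairing of $B$ with the Jacobian. Lemma A.1 is then used to control that pairing.

By (F2) and the Gaussian Poincaré inequality,
$$\mathcal I(F)\le\tfrac12\mathbb E\|DF\|_F^2<\infty.\tag{9}$$
Write $\mathcal I=\mathcal I(F)$, $\mathcal I'=I(\mathbf z;\mathbf y\mid X_1)$, and
$$R=P\log2-\mathbb E\operatorname{tr}B^{zz}.$$
Given $X_t$, the vector $\mathbf z$ has law $\mathcal N(\bar{\mathbf z}_t,I/(1+t))$, where $\bar{\mathbf z}_t=X_t/(1+t)$. Hence $\mathcal I'=\mathbb E_{\mathbf x}\mathcal I(F^{1/\sqrt2,\mathbf x})$.

*Step 1.* The chain rule and (F2), applied conditionally on $\mathbf y$, give
$$\begin{aligned}\mathcal I-\mathcal I'&=I(\mathbf z;X_1)-I(\mathbf z;X_1\mid\mathbf y)\\&=\tfrac P2\log2-\tfrac12\int_0^1\mathbb E\operatorname{tr}\mathrm{Cov}(\mathbf z\mid X_t,\mathbf y)\,dt\le\tfrac12R.\end{aligned}\tag{10}$$
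The inequality holds because $(X_t,\mathbf y)$ is $\mathcal F_t$-measurable.

*Step 2.* Write $\mathbb E[\mathbf z\mid\mathcal F_t]=u_t(X_t,Y_t)$. Orthogonality of conditional expectations gives
$$\frac P{1+t}-\mathbb E\operatorname{tr}A_t^{zz}=\mathbb E\langle\mathbf z-\bar{\mathbf z}_t,u_t(X_t,Y_t)\rangle.$$
By (7), the derivative of $u_t$ in its second argument is $A_t^{zf}$. Moreover, $Y_t=(1+t)F(\mathbf z)+\boldsymbol\xi+W'_t$.

Condition on $X_t$ and $\boldsymbol\xi+W'_t$. The derivative of $u_t(X_t,Y_t)$ in $\mathbf z$ is then $(1+t)A_t^{zf}DF(\mathbf z)$, which is integrable by Cauchy–Schwarz. By (F3), the last display equals $\mathbb E\operatorname{tr}(A_t^{zf}DF(\mathbf z))$. Integration in $t$ yields
$$R=\mathbb E\operatorname{tr}\big(B^{zf}DF(\mathbf z)\big).\tag{11}$$

*Step 3.* Let $Z=\operatorname{diag}(-(\log2)I_P,\,0)$, $\Delta=Z+B$, and $\phi(x)=e^x-1-x$. One has $\mathbb E\operatorname{tr}A_0^{zz}\le P$, and (F2) gives $\mathbb E\operatorname{tr}A_0^{ff}\le2\mathcal I$. Lemma A.1 therefore implies
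$$\mathbb E\operatorname{tr}e^\Delta\le P+n+2\mathcal I.$$
Since $\mathbb E\operatorname{tr}\Delta=-R+\mathbb E\operatorname{tr}B^{ff}\ge-R$, it follows that
$$\mathbb E\operatorname{tr}\phi(\Delta)\le2\mathcal I+R.\tag{12}$$

*Step 4.* For $x,y\ge0$, Young's inequality gives
$$xy\le\phi(x)+(1+y)\log(1+y)-y\le\phi(x)+y\log(1+y).$$
Also, $\phi(x)\le\int_0^xve^v\,dv=e^x\phi(-x)$ for $x\ge0$. Every eigenvalue $\lambda$ of $\Delta$ is at least $-\log2$, so $\phi(|\lambda|)\le2\phi(\lambda)$. Taking $x=|\lambda|$ and $y=8\sigma$ gives
$$|\lambda|\sigma\le\tfrac14\phi(\lambda)+\sigma\log(1+8\sigma)\qquad(\sigma\ge0).\tag{13}$$

Let $\hat J=\begin{pmatrix}0&DF^\top\\DF&0\end{pmatrix}$. Its nonzero singular values are those of $DF$, each repeated twice. By (11), $2R=\mathbb E\operatorname{tr}(\Delta\hat J)$. Von Neumann's trace inequality bounds this trace by the sum of products of the ordered singular values of $\Delta$ and $\hat J$. Hence (12) and (13) give
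$$2R\le\tfrac14(2\mathcal I+R)+2\Psi(F).$$
Together with (10), this yields $\mathcal I-\mathcal I'\le\frac17\mathcal I+\frac47\Psi(F)$, which is the claim. ∎

**Proof of Lemma 4.1.** Let $\theta_j=2^{-j/2}$ and $\mathcal I_j=\mathbb E_{\mathbf x}\mathcal I(F^{\theta_j,\mathbf x})$. For independent standard Gaussians $\mathbf x,\boldsymbol\zeta$, the Jacobian of $F^{\theta,\mathbf x}$ at $\boldsymbol\zeta$ is distributed as $\theta DF(\mathbf z)$. Thus $\mathbb E_{\mathbf x}\Psi(F^{\theta,\mathbf x})\le\theta\Psi(F)$.

Lemma A.2 applies to $F^{\theta_j,\mathbf x}$ for almost every $\mathbf x$. For an independent standard Gaussian $\mathbf x'$, the random map $(F^{\theta_j,\mathbf x})^{1/\sqrt2,\mathbf x'}$ has the law of $F^{\theta_{j+1},\mathbf x}$. Averaging gives
$$\mathcal I_j\le\tfrac76\mathcal I_{j+1}+\tfrac23\,2^{-j/2}\Psi(F).$$
By (9), $\mathcal I_j\le2^{-j-1}\mathbb E\|DF\|_F^2$, so $(7/6)^j\mathcal I_j\to0$. Iteration now gives
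$$\mathcal I(F)\le\frac23\sum_{j\ge0}\Big(\frac7{6\sqrt2}\Big)^j\Psi(F)\le4\Psi(F).\qquad∎$$

**Lemma A.3.** *Let $\psi(x)=x\log(1+x)$, and let $d_q(\rho)$ denote $d_q$ with $\rho$ in place of $\delta$. For every real $k\ge d_q(\rho)$,*
$$\mathbb E\sum_i\psi\big(24\sqrt k\,\sigma_i/\rho\big)\le\eta k.$$

*Proof.* For $1<q<2$, one has $\psi(x)\le x^q/(q-1)$. The left side is then at most $(24\sqrt k\,a_q/\rho)^q/(q-1)$, which is at most $\eta k$ by the definition of $d_q$.

For $q=1$, assume $a_1>0$, since otherwise there is nothing to prove. Put $Q=576a_2^2/(\eta\rho^2)$ and $\Lambda=2\log(e+Q)$. Since $\psi(x)/x^2$ decreases, it suffices to treat $k=(24a_1\Lambda/(\eta\rho))^2$. Let $\lambda=24\sqrt k/\rho$. Jensen's inequality with weights $\sigma_i/a_1$ gives
$$\mathbb E\sum_i\psi(\lambda\sigma_i)\le\lambda a_1\log\Big(1+\frac{\lambda a_2^2}{a_1}\Big)=\frac{\eta k}\Lambda\log(1+\Lambda Q).$$
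Finally, $\Lambda\le e+Q$, so $1+\Lambda Q\le(e+Q)^2=e^\Lambda$. ∎

**Proof of Lemma 4.2.** First consider any $F$ as in Lemma 4.1. Let $\mu$ be the law of $\mathbf f=F(\mathbf z)$, fix $\lambda>0$, and define
$$\Xi(\mathbf f)=-\log\int e^{-\lambda^2\|\mathbf f-\mathbf f'\|^2/4}\,d\mu(\mathbf f')\ge0.$$
Let $\mathbf f'$ be a posterior sample given $\lambda\mathbf f+\boldsymbol\xi$. It has law $\mu$, and data processing gives $I(\mathbf f;\mathbf f')\le\mathcal I(\lambda F)$. Its mean squared error is twice that of the posterior mean, so (F2) gives $\lambda^2\mathbb E\|\mathbf f-\mathbf f'\|^2\le4\mathcal I(\lambda F)$. Apply (F4) to the law of $\mathbf f'$ given $\mathbf f$, and then apply Lemma 4.1:
$$\mathbb E\,\Xi(\mathbf f)\le2\mathcal I(\lambda F)\le\mathbb E\sum_i\psi(8\lambda\sigma_i).\tag{14}$$

Now set
$$k=\min\{d_q,P\},\qquad\theta=\sqrt{k/d_q},\qquad\lambda=3\sqrt k/\delta.$$
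The expression inside the maximum defining $d_q(\rho)$ decreases at least as fast as $\rho^{-2}$. Hence $d_q(\delta/\theta)\le k$.

Represent the object's latent vector as $\mathbf z=\sqrt{1-\theta^2}\,\mathbf x+\theta\boldsymbol\zeta$, with $\mathbf x,\boldsymbol\zeta$ independent standard Gaussians. Apply (14) to $F_{\mathbf s}^{\theta,\mathbf x}$, whose output law is denoted by $\mu_{\mathbf s,\mathbf x}$, and average over $\mathbf s,\mathbf x$. Lemma A.3 with $\rho=\delta/\theta$ gives $\mathbb E\,\Xi(\tilde{\mathbf f})\le\eta k$. By Markov's inequality, $\Xi(\tilde{\mathbf f})\le k$ with probability at least $1-\eta$. On this event, since $k\ge1$,
$$\mu_{\mathbf s,\mathbf x}\big(\mathcal B(\tilde{\mathbf f},\delta)\big)\ge e^{-k}-e^{-9k/4}\ge e^{-2k}.$$

If $d_q\le P$, then $\theta=1$ and $\mu_{\mathbf s,\mathbf x}=\mu_{\mathbf s}$. The claim follows because $h_q\ge5d_q\log2\ge2k$.

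If $d_q>P$, consider the density of $\mathcal N(\sqrt{1-\theta^2}\,\mathbf x,\theta^2I)$ relative to $\mathcal N(0,I)$. At $\mathbf z'$, it equals
$$\theta^{-P}\exp\Big(\frac{\|\mathbf x\|^2}2-\frac{\|\mathbf x-\sqrt{1-\theta^2}\,\mathbf z'\|^2}{2\theta^2}\Big).$$
By (F5), this is at most $\theta^{-P}e^P\eta^{-3/2}$ for all $\mathbf z'$, except with probability $\eta$. Hence, with probability at least $1-2\eta$,
$$\mu_{\mathbf s}\big(\mathcal B(\tilde{\mathbf f},\delta)\big)\ge\eta^{3/2}\exp\Big(-3P-\frac P2\log\frac{d_q}P\Big).$$
The claim follows from $3+\frac12\log x\le5\log(1+x)$ for $x\ge1$. ∎

**Proof of Lemma 4.3.** Let $\eta_j=\eta/(j+1)^2$ and $h^{(j)}=h_1(2^{-j}\delta,\eta_j)+\frac32\log(1/\eta_j)$. Define
$$S_{\mathbf s}=\big\{\mathbf f:\ \mu_{\mathbf s}(\mathcal B(\mathbf f,2^{-j}\delta))\ge e^{-h^{(j)}}\text{ for all }j\ge0\big\}.$$
By Lemma 4.2, this set contains $\tilde{\mathbf f}$ except with probability $2\sum_j\eta_j\le4\eta$. It lies in the support of $\mu_{\mathbf s}$. It is closed because the mass of a closed ball is upper semicontinuous in its center.

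Choose a maximal subset $\mathcal N_j\subset S_{\mathbf s}$ with pairwise distances exceeding $2^{1-j}\delta$. The balls of radius $2^{-j}\delta$ around its points are disjoint, so $|\mathcal N_j|\le e^{h^{(j)}}$. Every $\mathbf f\in S_{\mathbf s}$ is within $2^{1-j}\delta$ of some $\pi_j\mathbf f\in\mathcal N_j$. In particular, $S_{\mathbf s}$ is compact.

Next, the sum $\mathcal D=\sum_j2^{-j}\sqrt{h^{(j)}}$ is estimated. The definition of $d_1$ gives
$$h^{(j)}\le5P\log\big(1+9\cdot4^j(j+1)^6d_1/P\big)+3\log(j+1)+\tfrac32\ell.$$
If $d_1\ge P$, the first term is at most $C(j+1)h_1$. If $d_1<P$, let $j_0=\lceil\log_2(2P/d_1)\rceil$. Bound the first term by $45\cdot4^j(j+1)^6d_1$ for $j\le j_0$, and by $CP(j+1)$ for $j>j_0$. Its contribution to $\mathcal D$ is then at most $Cj_0^4\sqrt{d_1}$, and here $d_1\le h_1$. In both cases,
$$\mathcal D^2\le C\big(h_1\log^8(2+P/d_1)+\ell\big).$$
Thus (5), with a sufficiently large constant, ensures $m\ge16\mathcal D^2/\tau^2$.

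The remainder is chaining, as in Bora et al. (2017). Put $t_j^2=2(h^{(j)}+h^{(j+1)}+(j+1)m)$. By (F5), except with probability $\sum_je^{-(j+1)m}\le2e^{-m}$, the matrix $H$ stretches every vector of $\mathcal N_{j+1}-\mathcal N_j$ by at most $1+t_j/\sqrt m$, for all $j$. On this event, every $\mathbf f\in S_{\mathbf s}$ satisfies
$$\|H(\mathbf f-\pi_0\mathbf f)\|\le3\delta\sum_j2^{-j}\Big(1+\frac{t_j}{\sqrt m}\Big)\le3\delta\Big(6+\frac{3\sqrt2\,\mathcal D}{\sqrt m}\Big)\le22\delta.$$
Also, except with probability $e^{2h^{(0)}-m\tau^2/4}\le e^{-m\tau^2/8}$, one has $\|H\mathbf v\|\ge(1-\tau)\|\mathbf v\|$ for all $\mathbf v\in\mathcal N_0-\mathcal N_0$. For $\mathbf f_1,\mathbf f_2\in S_{\mathbf s}$, the triangle inequality then gives
$$\|H(\mathbf f_1-\mathbf f_2)\|\ge(1-\tau)\big(\|\mathbf f_1-\mathbf f_2\|-4\delta\big)-44\delta,$$
which implies the stated S-REC. ∎

**Proof of Theorem 4.1.** (i) Write $\mathbf f_j=F_{\mathbf s}(\mathbf z_j)$. On the event of Lemma 4.2, the conditional probability that no $\mathbf f_j$ is within $\delta$ of $\tilde{\mathbf f}$ is at most
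$$\exp(-M\eta^{3/2}e^{-h_q})\le\exp(-\eta^{-1/2})\le\eta.$$
Let $\mathbf f_*$ be a candidate nearest to $\tilde{\mathbf f}$. The candidates and the object are independent of $H$, and $M\le e^{h_q}\eta^{-3}$. By (F5), each of the following therefore fails with probability at most $\eta$:

- $\|H(\mathbf f_j-\tilde{\mathbf f})\|\ge(1-\tau)\|\mathbf f_j-\tilde{\mathbf f}\|$ for all $j$.
- $\|H(\mathbf f_*-\tilde{\mathbf f})\|\le2\|\mathbf f_*-\tilde{\mathbf f}\|$.

The total failure probability is at most $5\eta$, and none of these events involves the noise. When they all hold, for every $\mathbf n$,
$$(1-\tau)\|\hat{\mathbf f}-\tilde{\mathbf f}\|\le\|\mathbf g-H\hat{\mathbf f}\|+\|\mathbf n\|\le\|\mathbf g-H\mathbf f_*\|+\|\mathbf n\|\le2\|\mathbf n\|+2\delta.$$

(ii) If $\tilde{\mathbf f}\in S_{\mathbf s}$, minimality in (4) gives $\|H(\hat{\mathbf f}-\tilde{\mathbf f})\|\le2\|\mathbf n\|$. The result follows from Lemma 4.3. ∎

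The lower bounds use the familiar method of rounding the measurements and counting the possible outcomes (compare Kamath et al., 2019).

**Lemma A.4.** *Let $N\ge2^{26}$, and let $c$ map a standard Gaussian vector $\boldsymbol\zeta$ into the unit ball. Suppose that a set $\mathcal G$ of Gaussian measure at least $15/16$ satisfies*
$$\Pr\big(\boldsymbol\zeta\in\mathcal G,\ \|c(\boldsymbol\zeta)-\mathbf p\|<1/2\big)\le2/N\quad\text{for every }\mathbf p.$$
*Put $\varrho=6\Gamma\delta$ and $F(\mathbf z)=\varrho\,r^{-1/2}(c(\mathbf z^{(1)}),\dots,c(\mathbf z^{(r)}))$, where the $\mathbf z^{(i)}$ are disjoint blocks of $\mathbf z$. Every $(\Gamma,\delta,1/4)$-stable scheme for $F$ satisfies*
$$m\log(1+24\Gamma)\ge\tfrac r8\log N.$$

*Proof.* By Markov's inequality, $\|HF(\mathbf z)\|\le2\varrho$ with probability at least $3/4$. Likewise, with probability at least $3/4$, at most $r/4$ blocks lie outside $\mathcal G$. Both events and the stability guarantee therefore hold together with probability at least $1/4$.

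The ball of radius $2\varrho$ in $\mathbb R^m$ has a $\delta$-net of size at most $(1+24\Gamma)^m$. On the event above, noise of norm at most $\delta$ can move the measurements to a net point. The decoder's output at that point is within $2\Gamma\delta=\varrho/3$ of $F(\mathbf z)$. The list of outputs at all net points is independent of $\mathbf z$.

Fix an output $\varrho\,r^{-1/2}(\mathbf p_1,\dots,\mathbf p_r)$. If it is within $\varrho/3$ of $F(\mathbf z)$, then at most $4r/9$ blocks have $\|c(\mathbf z^{(i)})-\mathbf p_i\|\ge1/2$. On the event above, at least $r/4$ blocks must therefore lie in $\mathcal G$ and satisfy the reverse inequality. This has probability at most $2^r(2/N)^{r/4}$. Consequently,
$$\tfrac14\le(1+24\Gamma)^m\,2^{5r/4}N^{-r/4}.$$
Since $4\cdot2^{5r/4}\le N^{r/8}$, the lemma follows. ∎

**Proof of Theorem 5.1.** The change of variables in (1) is bi-Lipschitz. Hence any Lipschitz function of $(\mathbf s,\mathbf z)$ equals $F_{\mathbf s}(\mathbf z)$ for some Lipschitz $G$.

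*(a) and (b).* Let $\kappa:[0,1]\to\mathbb R^{N+1}$ traverse the polygonal path through the standard basis vectors $\mathbf e_0,\dots,\mathbf e_N$ at constant speed. Set $c=\kappa\circ\Phi$, where $\Phi$ is the standard normal distribution function. Then $\|c'\|\le N$.

Nonadjacent segments are at distance at least $1$, so an open ball of radius $1/2$ meets at most two segments. Lemma A.4 therefore applies with $\mathcal G=\mathbb R$ and any $r\le P$. The resulting $F$ satisfies
$$\Big(\sum_i\sigma_i^q\Big)^{1/q}\le\varrho Nr^{1/q-1/2}\qquad(1\le q\le2).$$

Choose a Lipschitz function $\chi(\mathbf s)\in[0,1]$ with $\Pr(\chi=1)\ge4\eta$ and $\Pr(\chi\ne0)\le5\eta$, and let $F_{\mathbf s}=\chi(\mathbf s)F$. Conditional on $\chi=1$, a $(\Gamma,\delta,\eta)$-stable scheme is $(\Gamma,\delta,1/4)$-stable for $F$. The constraint $a_q\le\bar a$ holds whenever
$$Nr^{1/q-1/2}\le U,\qquad U=\frac{\bar a}{(5\eta)^{1/q}\varrho}.$$
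A sufficiently large $C_0$ ensures $U\ge N_0$, where $N_0=2^{26}$.

For (b), use $q=2$, $r=P$ and $N=\lfloor U\rfloor$. For (a), put $p=2q/(2-q)$, so that the constraint reads $N^pr\le U^p$.

- If $U^p\le N_0^pP$, take $N=N_0$ and $r=\lfloor(U/N_0)^p\rfloor$.
- Otherwise, take $r=P$ and $N=\lfloor UP^{-1/p}\rfloor$.

In either case, $r\log N\ge c_qP\log(1+U^p/P)$ for some $c_q>0$ depending only on $q$. Lemma A.4 gives the stated bounds.

*(c).* Put $\epsilon=\sqrt2\varrho/\bar a$ and $N=\lfloor\exp(1/(800\epsilon^2))\rfloor$. For large $C_0$, one has $N\ge2^{26}$ and $\epsilon^2\le1/40$. With the notation of the example in Section 4, define on $\mathbb R^N$
$$c(\boldsymbol\zeta)=\min\big\{1,(\zeta_{(1)}-\zeta_{(2)})/\epsilon\big\}\,\mathbf e_{i(\boldsymbol\zeta)}.$$
This map is continuous and piecewise linear. Its Jacobian has rank at most one and norm at most $\sqrt2/\epsilon$. Thus the map $F$ of Lemma A.4, with $P=rN$, has Jacobian rank at most $r$ and $\|DF\|_F\le\bar a$. Take $F_{\mathbf s}=F$.

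Let $\mathcal G=\{\zeta_{(1)}-\zeta_{(2)}\ge\epsilon\}$. Since $\mathbb E\zeta_{(1)}\le\sqrt{2\log N}$,
$$\Pr(\mathcal G)=N\int\Phi'(t+\epsilon)\Phi(t)^{N-1}dt=\mathbb Ee^{-\epsilon\zeta_{(1)}-\epsilon^2/2}\ge1-\tfrac1{20}-\tfrac1{80}=\tfrac{15}{16}.$$
On $\mathcal G$, the value of $c$ is a basis vector, each occurring with probability at most $1/N$. An open ball of radius $1/2$ contains at most one of them. Lemma A.4 gives $m\log(1+24\Gamma)\ge\frac r8\log N$, and hence $m\ge c_0\,r(\bar a/\delta)^2$. ∎
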